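\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\mR}{\mathbb R}
\newcommand{\mE}{\mathbb E}
\newcommand{\mP}{\mathbb P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cU}{\mathcal U}
\newcommand{\cP}{\mathcal P}
\newcommand{\cO}{\mathcal O}
\newcommand{\1}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Stab}{Stab}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Fixed width neural networks store at least two labels per weight\\ -- an isoperimetric theorem for generic activations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf Abstract}\medskip

A perceptron memorizes two random labels per weight. We prove that this is the \emph{minimum} over treelike committee machines (TCM). For every width, and every activation whose output ties have probability zero, the capacity is at least $2$. For continuous activations it equals $2$ only when the network is itself a perceptron. The bound is a case of an isoperimetric theorem: among symmetric decision regions of a given Gaussian measure, half-spaces have the smallest capacity. The same comparison holds for the free energy at every load and temperature.

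Stojnic's capacity upper bounds are largest at two hidden neurons. We show that, for every continuous, strictly monotone, non-affine activation, the true capacity is instead \emph{strictly smallest} at two neurons. The theorem also covers fully connected networks. With $n$ inputs, $d\ge3$ hidden neurons and an output threshold, ReLU and every non-affine analytic activation memorize more than $2n(d-1)$ random labels.

\medskip\noindent{\bf Index Terms: TCM neural networks; Capacity lower bounds; Gaussian isoperimetry; Generic activations.}

\section{Introduction}

Cover \cite{Cover} showed that a perceptron with $n$ weights memorizes $2n$ random labels. A treelike network distributes the same $n$ weights among $d$ nonlinear neurons. Can the nonlinearity make those weights less useful, and must it make them more useful?

Stojnic \cite{Sto} studied these networks at fixed width. He obtained the value $2$ for the linear activation, and upper bounds above $2$ for the quadratic and ReLU activations. Upper bounds answer neither question, and the matching step of his method requires a convexity that nonlinear networks lack. We answer both questions.

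\subsection{Networks and their memory capacity}

The data are $m$ independent pairs $(x_\mu,y_\mu)$. The input $x_\mu\in\mR^n$ is standard Gaussian, and the label $y_\mu$ is an independent uniform sign. A TCM splits each input into $d$ blocks $x_\mu^{(j)}\in\mR^{n/d}$. With activation $f$ and output weights $w$, it \emph{memorizes} the data if there are unit vectors $z^{(1)},\dots,z^{(d)}$ such that
\begin{equation}\label{eq:mem}
y_\mu\sum_{j=1}^d w_j f\big(x_\mu^{(j)}\cdot z^{(j)}\big)>0\qquad\text{for all }\mu\le m .
\end{equation}
The \emph{capacity} $c(d;f)$ is the supremum of all $\alpha$ for which $m=\lfloor\alpha n\rfloor$ pairs are memorized with probability tending to one.

In a fully connected machine (FCM), each neuron sees all of $x_\mu$, so there are $nd$ weights. We define $c_{\rm fc}(d;f)$ in the same way, still dividing $m$ by $n$.

\subsection{Technical assumptions}

The width $d$ is fixed and $n\to\infty$. The activation is continuous outside a finite set. For even $d$ we take $w=(-\1,\1)$, with $d/2$ entries of each sign, as in \cite{Sto}. For odd $d$ we take $f$ odd and $w=\1$. Our lower bounds remain valid if $w$ is trained or the unit norm constraint is removed.

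We keep the labels random and count a zero output as an error. The computation in \cite{Sto} sets all labels to $1$ and accepts zero outputs. The \emph{tie probability} is $\mP(\sum_jw_jf(G_j)=0)$, and the TCM is \emph{tie-free} if this probability vanishes. That is so whenever $f(G)$ has no atoms, and for the sign activation with odd $d$.

Throughout, $G,G_1,G_2,\dots$ are independent standard normals, with density $\phi$ and distribution function $\Phi$. We write $\gamma$ for standard Gaussian measure in any dimension.

\subsection{Prior work}

\underline{\emph{Upper bounds and predictions:}} Rigorous TCM upper bounds are given in \cite{MD,Sto}. Replica predictions are in \cite{BHS,EKTVZ} for sign activations and in \cite{BMZ,ZP} for wide networks; see also \cite{StoWide}. The closest antecedent of our theorem is the replica symmetric prediction $2\,\mE f'(G)^2/\operatorname{Var}f(G)$ for $d\to\infty$ \cite{ZP}. By the Gaussian Poincar\'e inequality it is at least $2$, with equality for affine $f$. This gives no lower bound, because replica symmetry breaking reduces the capacity. We know of no earlier proof of the bound $2$ for generic activations.

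\underline{\emph{Fully connected networks:}} Constructions store about $nd$ labels with threshold neurons \cite{Baum}, $nd/4$ with ReLU \cite{BELM}, and $nd/2$ with smooth non-polynomial activations \cite{MT}. They allow arbitrary labels on generic inputs. Our larger constant is for random labels on Gaussian inputs.

\underline{\emph{Free energy formulas:}} The free energy of the spherical perceptron with a general potential was determined in \cite{OAI}; see also \cite{CM}. We need a matrix version, of the kind predicted in \cite{MZ}. It is only a tool here, and we include a proof. Its upper bound follows Mourrat's contact point method \cite{Mourrat}, as adapted in \cite{OAI}. Its lower bound uses the cavity scheme of \cite{ASS}. Reductions of symmetric Gaussian spin glasses to one species appear in \cite{Issa,CIM}.

\underline{\emph{Gaussian rearrangement:}} Our geometric input is Borell's noise stability inequality \cite{Borell}, with its equality case \cite{MN}. Borell also used rearrangement along the Ornstein--Uhlenbeck flow, and \cite{IM} extends his inequality to several correlated sets.

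\subsection{Contributions}

\emph{\textbf{(i)}} Half-spaces minimize the capacity, and all other regions gain a positive, dimension-free amount (Theorem \ref{thm:cap}). \emph{\textbf{(ii)}} The perceptron also has the worst free energy and the worst optimal training loss at every load (Theorem \ref{thm:free}). \emph{\textbf{(iii)}} We find all continuous tie-free TCMs of capacity exactly $2$ (Theorem \ref{thm:tcm}). \emph{\textbf{(iv)}} FCMs store two labels per weight, up to the weights of at most two neurons (Theorem \ref{thm:fcm}). Table \ref{tab} lists examples.

\begin{table}[h]
\centering
\caption{Capacity at fixed width}\label{tab}
\begin{tabular}{lll}
\hline\hline
Network & Activation and width & Result\\
\hline
TCM & nonconstant affine, any $d$; strictly monotone, $d=2$ & $c=2$\\
TCM & tanh, erf, sigmoid, softplus, leaky ReLU, even $d\ge4$ & $c>2$\\
TCM & quadratic, even $d$; sign, odd $d\ge3$ & $c>2$\\
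TCM & ReLU & $c\ge2-O(2^{-d})$; $c>2$ for large $d$\\
\hline
FCM & quadratic, absolute value, even $d$ & $c_{\rm fc}>2d$\\
FCM & tanh, erf, $d\ge3$; sign, odd $d\ge3$ & $c_{\rm fc}>2(d-1)$\\
FCM & ReLU, sigmoid, even $d\ge6$, no threshold & $c_{\rm fc}>2(d-2)$\\
\hline\hline
\end{tabular}
\end{table}

\section{Geometric description of network data processing}

We treat two models together. In each, $D$ is fixed, the weights form a matrix $Z\in\cZ_N\subset\mR^{N\times D}$ with columns $z^{(j)}$, and an input $x$ produces a vector $g(Z)\in\mR^D$.
\begin{itemize}
\item \emph{Tree model.} The columns are unit vectors, $x\in(\mR^N)^D$, and $g(Z)_j=x^{(j)}\cdot z^{(j)}$. The overlap is $R(Z,Z')=\operatorname{diag}(z^{(j)}\cdot z'^{(j)})$. We let $\cS$ be the space of diagonal matrices.
\item \emph{Frame model.} The columns are orthonormal, $x\in\mR^N$, and $g(Z)=Z^Tx$. The overlap is $R(Z,Z')=Z^TZ'$. We let $\cS$ be the space of symmetric matrices.
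\end{itemize}
In both models $\mE\,g(Z)g(Z')^T=R(Z,Z')$ and $R(Z,Z)=I$. We write $g_\mu$ for the vector produced by $x_\mu$, and $dZ$ for the uniform probability on $\cZ_N$. We take $m=\lfloor\alpha ND\rfloor$ and $N\to\infty$. The case $D=1$ is the spherical perceptron.

Call a pair of sets $A_\pm\subset\mR^D$, or of functions $u_\pm$ on $\mR^D$, \emph{symmetric} if there is a finite group $\Gamma\subset O(D)$ with two properties:
\begin{itemize}
\item each $O\in\Gamma$ either preserves both members of the pair or exchanges them;
\item $\Gamma$ is a transitive group of coordinate permutations (tree model), or acts irreducibly (frame model).
\end{itemize}
In either case, the only matrices in $\cS$ that commute with $\Gamma$ are multiples of $I$. Some such assumption is needed, since a region that ignores a coordinate wastes $N$ weights.

Let $\Stab(A)=\mP(g\in A,\ g'\in A)$, where $g,g'$ are standard Gaussian vectors with correlation $1/2$. Let $\Delta(A)=\Stab(H)-\Stab(A)$, where $H$ is a half-space with $\gamma(H)=\gamma(A)$. Then $\Delta(A)\ge0$ \cite{Borell}, with equality only if $A$ is a half-space up to a null set \cite{MN}. Finally, set
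\[
J(\kappa)=\mE(\kappa+G)_+^2 .
\]
For $\kappa\ge0$, the number $1/J(\kappa)$ is the capacity of the perceptron with margin $\kappa$ \cite{Gardner,ST}. In particular $1/J(0)=2$.

\begin{theorem}[Isoperimetric inequality for the capacity]\label{thm:cap}
In either model, let $A_\pm$ be a symmetric pair of open sets with $\gamma(A_\pm)=\Phi(-\kappa)$, where $\kappa\ge0$. Put
\[
\Delta=\frac{\Delta(A_+)+\Delta(A_-)}2,\qquad J_*=J(\kappa)-\frac{\Delta^2}{576\,J(\kappa)^2}.
\]
If $\alpha<1/J_*$, then with probability tending to one there is $Z\in\cZ_N$ with $g_\mu(Z)\in A_{y_\mu}$ for all $\mu\le m$. For $\kappa=0$ this includes every $\alpha<2+\Delta^2/36$.
\end{theorem}

For bounded rewards $u_\pm$, define the partition function
\[
\Xi_N=\int\exp\Big(\sum_{\mu\le m}u_{y_\mu}(g_\mu(Z))\Big)\,dZ .
\]

\begin{theorem}[Isoperimetric inequality for the free energy]\label{thm:free}
Let $u_\pm$ be a symmetric pair of bounded, uniformly continuous functions with the same law under $\gamma$. Let $u^*$ be the nondecreasing function on $\mR$ with that law. For every $\alpha>0$, the limit of $(ND)^{-1}\mE\log\Xi_N$ exists and is at least the corresponding limit for the perceptron with reward $u^*$. The same comparison holds for $\liminf_N\mE\max_Z m^{-1}\sum_\mu u_{y_\mu}(g_\mu(Z))$.
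\end{theorem}

The proofs have four steps:
\begin{center}
\fbox{\begin{tabular}{ll}
1) Express the free energy through matrix paths. & 2) Use symmetry to reduce to scalar paths.\\
3) Compare with a half-space along every path. & 4) Pass from few errors to no errors.
\end{tabular}}
\end{center}
Step 3 applies to all paths, so we never need to know the optimal one.

\section{Free energy analysis}

\subsection{The functional}

A \emph{path} is a nondecreasing map $Q:[0,1)\to\cS$ with $0\preceq Q\preceq I$. Paths form a compact subset of $L^1$. A path is \emph{regular} if $Q\preceq(1-\epsilon)I$ for some $\epsilon>0$. A \emph{step path} equals $Q_l$ on $[\zeta_l,\zeta_{l+1})$, where $0=\zeta_0<\dots<\zeta_{k+1}=1$.

For a step path, put $Q_{-1}=0$ and $Q_{k+1}=I$. Starting from $U_{k+1}=u$, define
\begin{equation}\label{eq:rec}
U_{l-1}(x)=\frac1{\zeta_l}\log\mE\,e^{\zeta_lU_l(x+z_l)},\quad z_l\sim N(0,Q_l-Q_{l-1}),\qquad V_u(Q)=U_{-1}(0).
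\end{equation}
An exponent zero means an ordinary expectation. Equivalently,
\begin{equation}\label{eq:rpc}
V_u(Q)=\mE\log\sum_\sigma\nu_\sigma\,\mE_{z_{k+1}}e^{u(z(\sigma)+z_{k+1})}.
\end{equation}
Here $(\nu_\sigma)$ is the Ruelle cascade with parameters $\zeta_1,\dots,\zeta_k$, and $z(\sigma)$ is a Gaussian field with covariance $Q_{\sigma\wedge\sigma'}$ \cite[Section 2.3]{PanBook}.

Let $\cU$ be the class of bounded smooth functions with bounded derivatives. For $\eta>0$ let $u_\eta(x)=-|x|^2/(2\eta)$.

\begin{lemma}[Continuity and order]\label{lem:order}
Let $u\in\cU$ or $u=u_\eta$. Then $V_u$ extends to an $L^1$-Lipschitz function of the path. If $Q$ is a step path and a path $P$ satisfies $\int_{\zeta_l}^1(P-Q)\,dr\succeq0$ for all $l$, then $V_u(P)\le V_u(Q)$.
\end{lemma}

\begin{proof}
Let $(X_l)$ start at $X_{-1}=0$ and have increments $z_l$ tilted by $e^{\zeta_l(U_l(X_l)-U_{l-1}(X_{l-1}))}$. Differentiating \eqref{eq:rec} shows that $\nabla U_l(X_l)$ is a martingale. Hence the matrices $M_l=\mE[\nabla U_l\nabla U_l^T(X_l)]$ are positive semidefinite and nondecreasing.

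For $u\in\cU$ we have $\tr M_l\le\|\nabla u\|_\infty^2$. For $u_\eta$, each $U_l$ is a concave quadratic with Hessian of norm at most $1/\eta$. The tilted increments have conditional covariance at most $Q_l-Q_{l-1}$, so $\tr M_l\le D/\eta^2$.

By the heat equation, the derivative of $V_u$ in the covariance of $z_l$ equals $\frac12\mE[(\nabla^2U_j+\zeta_l\nabla U_j\nabla U_j^T)(X_j)]$, for both $j=l$ and $j=l-1$. Therefore
\[
\partial V_u/\partial Q_l=-\tfrac12(\zeta_{l+1}-\zeta_l)M_l .
\]
Integrate along the segment between two step paths. This gives $V_u(P)-V_u(Q)=-\frac12\int_0^1\tr[M(r)(P-Q)(r)]\,dr$, where $M$ is bounded, positive semidefinite and nondecreasing. The Lipschitz bound follows.

Summation by parts gives $V_u(P)\le V_u(Q)$ whenever $\int_r^1(P-Q)\succeq0$ for all $r$. It suffices to check this at the $\zeta_l$, because between them $\int_r^1P$ is concave and $\int_r^1Q$ is affine. A general $P$ is approximated by its averages over refinements of the partition.
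\end{proof}

For a regular step path, put $\Lambda_k=I-Q_k$ and $\Lambda_{l-1}=\Lambda_l+\zeta_l(Q_l-Q_{l-1})$. The matrix Crisanti--Sommers entropy (compare \cite{Ko}) is
\[
2S(Q)=\tr(Q_0\Lambda_0^{-1})+\sum_{l=1}^k\frac1{\zeta_l}\log\frac{\det\Lambda_{l-1}}{\det\Lambda_l}+\log\det\Lambda_k .
\]
For $u_\eta$ and any step path, Gaussian integration gives $U_l(x)=\text{const}-\frac12x^T(\Lambda_l+\eta I)^{-1}x$. Collecting the constants gives
\begin{equation}\label{eq:SV}
S\Big(\frac Q{1+\eta}\Big)=-V_{u_\eta}(Q)-\frac D2\log\frac{1+\eta}\eta .
\end{equation}
By Lemma \ref{lem:order}, $S$ extends to all regular paths. It is nondecreasing in $Q$, and continuous on each set $\{Q\preceq I/(1+\eta)\}$.

\subsection{Perturbation and synchronization}

Enumerate the finite products of the kernels $a^TR^{\circ p}a$, where $a\in\mathbb Q^D$, $p\ge1$, and $R^{\circ p}$ is the entrywise power. Rescale them to covariance kernels $C_i(R)$ that are bounded by $1$ and $1$-Lipschitz on $\{\|R\|\le1\}$. Let $Y_i(Z)$ be independent Gaussian fields with these covariances. We will add to the Hamiltonian
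\[
s_N\sum_{i\ge1}c_i\tau_iY_i(Z),\qquad s_N=N^{1/3},\quad c_i=4^{-i-1},\quad \tau_i\in[1,2].
\]
This changes the expected log partition function by $O(s_N^2)=o(N)$. Brackets denote Gibbs averages, and $R_{j\ell}$ is the overlap of replicas $j$ and $\ell$.

\begin{lemma}[Adding fresh patterns]\label{lem:sync}
Suppose that a sequence of perturbed Gibbs measures satisfies
\begin{equation}\label{eq:conc}
\mE\big\langle|Y_i-\mE\langle Y_i\rangle|\big\rangle=o(s_N)\qquad\text{for every }i .
\end{equation}
Then along a subsequence there is a path $P$ such that $R_{12}$ converges in law to $P(r)$, with $r$ uniform. Moreover, for finitely many fresh inputs and rewards $u_j$, each in $\cU$ or of the form $u_\eta$,
\begin{equation}\label{eq:fresh}
\mE\log\Big\langle\exp\sum_ju_j(g_j(Z))\Big\rangle\longrightarrow\sum_jV_{u_j}(P).
\end{equation}
\end{lemma}

\begin{proof}
Pass to a subsequence along which the overlap array converges in law. The self-overlap is constant, so Gaussian integration by parts turns \eqref{eq:conc} into the Ghirlanda--Guerra identities for the limit:
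\[
\mE\,\psi\,C_i(R_{1,\ell+1})=\frac1\ell\,\mE\psi\;\mE C_i(R_{12})+\frac1\ell\sum_{j=2}^\ell\mE\,\psi\,C_i(R_{1j}).
\]
Here $\psi$ is any bounded function of the overlaps of the first $\ell$ replicas.

Panchenko's synchronization theorem \cite{PanPotts}, \cite[Section 5]{PanVec} applies to such an array. It states that $R_{j\ell}$ is a deterministic, Lipschitz, nondecreasing, symmetric positive semidefinite function of $\tr R_{j\ell}$. The trace array satisfies the scalar identities, so its off-diagonal part is a limit of arrays of finite Ruelle cascades \cite[Chapter 2]{PanBook}. Thus the off-diagonal overlaps are a limit of the cascade arrays of step paths that converge to some $P$.

The bracket in \eqref{eq:fresh} is bounded. Each of its moments is the expectation of a continuous function of finitely many overlaps. Its logarithm is uniformly integrable, being at least $\langle\sum_ju_j\rangle$, which is bounded in $L^2$. So the limit may be computed on the cascades. There \eqref{eq:rpc} applies, and the recursion is additive over independent inputs.
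\end{proof}

\subsection{Step 1: the formula over matrix paths}

\begin{lemma}[Matrix formula]\label{lem:formula}
Take finitely many rewards $u_j\in\cU$, and an independent ${\rm Poisson}(t_jN)$ number of inputs with reward $u_j$. Let $\Xi$ be the partition function and $V=\sum_jt_jV_{u_j}$. Then
\[
\lim_{N\to\infty}\frac1N\mE\log\Xi=\inf_{Q\ \rm regular}\{S(Q)+V(Q)\}.
\]
\end{lemma}

\begin{proof}
\underline{\emph{Upper bound.}} Fix a regular step path $Q$ and $\epsilon>0$. Let $0=h_{-1}\preceq h_0\preceq\dots\preceq h_k$ belong to $\cS$, and view $h$ as a step function on the partition of $Q$. Let $\mathsf G_\sigma\in\mR^{N\times D}$ have independent Gaussian rows with covariance $h_{\sigma\wedge\sigma'}$.

Multiply the Poisson intensities by $t\in[0,1]$. Add the perturbation and the field $\sqrt N\tr(\mathsf G_\sigma^TZ)$ to the Hamiltonian. Let $\Xi(t,h,\tau)$ be the partition function with respect to $\nu_\sigma\,dZ$, and consider
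\[
\cO_N(t,h,\tau)=\frac1N\mE\log\Xi(t,h,\tau)-\frac12\tr h_k+\frac12\int_0^1\tr(hQ)\,dr-t\big(V(Q)+\epsilon\big)-\frac{s_N^2}N\sum_ic_i\big(\tau_i-\tfrac32\big)^2 .
\]

\emph{(a) The value at $t=0$.} We claim that, uniformly in $h$ and $\tau$,
\begin{equation}\label{eq:init}
\cO_N(0,h,\tau)\le S(Q)+o(1)(1+\tr h_k).
\end{equation}
The perturbation may be dropped. Write a standard Gaussian $N\times D$ matrix as $\tilde Z=\sqrt NZM$, where $Z$ is uniform and $M\in\cS$ is positive definite and independent of $Z$. The event $\|M-I\|\le N^{-1/4}$ has probability at least $1/2$ for large $N$. Conditionally on it, $M$ has mean $\rho_NI$, with $\rho_N\to1$. For positive definite $B\in\cS$, Jensen's inequality in $M$ gives
\[
\int e^{\sqrt N\tr(\mathsf G_\sigma^TZ)}dZ\le2\,e^{\frac N2\tr(B-I)+O(N^{3/4})(1+\|B\|)}\;\mE_{\tilde Z}\,e^{\rho_N^{-1}\tr(\mathsf G_\sigma^T\tilde Z)-\frac12\tr[(B-I)\tilde Z^T\tilde Z]} .
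\]
We absorb $\rho_N^{-2}$ into $h$, at a cost within the error in \eqref{eq:init}. Choose
\[
B_0=\Lambda_0^{-1},\qquad B_l=B_{l-1}+\zeta_l(h_l-h_{l-1}),\qquad B=B_k .
\]
All these matrices are positive definite. The cascade recursion is now Gaussian and factors over rows. Up to the stated error, it bounds $2\cO_N(0,h,\tau)$ by
\[
\tr B_k-D-\log\det B_k+\sum_{l=1}^k\frac1{\zeta_l}\log\frac{\det B_l}{\det B_{l-1}}+\tr(h_0B_0^{-1})-\sum_{l=0}^k\tr\Big[(h_l-h_{l-1})\Big(I-\int_{\zeta_l}^1Q\Big)\Big].
\]
We have $I-\int_{\zeta_l}^1Q=\Lambda_l+\zeta_lQ_l$, which also equals $\Lambda_{l-1}+\zeta_lQ_{l-1}$ for $l\ge1$. Put $e_l=\tr(B_l\Lambda_l)-D-\log\det(B_l\Lambda_l)$. Then $e_l\ge0$ and $e_0=0$, and the last display telescopes to
\[
2S(Q)-\sum_{l=1}^k\Big(\frac1{\zeta_l}-\frac1{\zeta_{l+1}}\Big)e_l\le2S(Q).
\]
This proves \eqref{eq:init}.

\emph{(b) Maximizers exist and satisfy \eqref{eq:conc}.} Apply \eqref{eq:init} to $Q+\rho I$ for a small $\rho>0$. Since the rewards are bounded,
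\[
\cO_N\le C-\big(\tfrac\rho2(1-\zeta_k)-o(1)\big)\tr h_k .
\]
So $\cO_N$ attains its maximum at some $(t,h,\tau)$, with $h$ bounded uniformly in $N$.

For bounded $h$ we have $\operatorname{Var}\log\Xi=O(N)$. To see this, condition on the inputs, the perturbation and the root field. By the invariance of the cascade, $\log\Xi$ minus its conditional mean is a difference of two variables, each distributed as the logarithm of the total unnormalized cascade weight. It therefore has bounded variance. The conditional mean changes by $O(1)$ when one input is added, and it is $O(\sqrt N)$-Lipschitz in the Gaussian fields. The Poisson and Gaussian Poincar\'e inequalities give the claim.

Let $\varphi$ denote $\log\Xi$ as a function of $\tau_i$ alone, and let $\bar\varphi=\mE\varphi$. Integration by parts gives $|\bar\varphi'|\le4s_N^2c_i^2$. Hence $|\tau_i-\frac32|\le2c_i\le\frac18$ at the maximizer. Maximality then yields
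\[
\bar\varphi(\tau_i+b)-\bar\varphi(\tau_i)-b\,\bar\varphi'(\tau_i)\le s_N^2c_ib^2\qquad(|b|\le\tfrac14).
\]
Letting $b\to0$ gives $\mE\langle(Y_i-\langle Y_i\rangle)^2\rangle\le2/c_i$. Since $\varphi$ is convex, its difference quotients also give
\[
\mE|\varphi'(\tau_i)-\bar\varphi'(\tau_i)|\le C\big(s_N^2b+\sqrt N/b\big)\qquad(0<b\le\tfrac14).
\]
Take $b=N^{-1/12}$ and use $\varphi'=s_Nc_i\langle Y_i\rangle$. The left side of \eqref{eq:conc} is then $O(N^{1/4})=o(s_N)$.

\emph{(c) The maximum is at $t=0$.} Suppose that $t>0$ along a subsequence, and take $P$ from Lemma \ref{lem:sync}. The left derivative in $t$ is nonnegative. Poisson differentiation and \eqref{eq:fresh} therefore give $V(P)\ge V(Q)+\epsilon$.

On the other hand, we may add any $L\succeq0$ in $\cS$ to $h_l,\dots,h_k$. The derivative in this direction is nonpositive, which says
\[
\mE\big\langle\tr(LR_{12})\1\{\sigma^1\wedge\sigma^2\ge l\}\big\rangle\ge\int_{\zeta_l}^1\tr(LQ)\,dr .
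\]
By cascade invariance, the event has probability $1-\zeta_l$. So the left side is at most the integral over $[\zeta_l,1]$ of the quantile function of $\tr(LR_{12})$. That integral tends to $\int_{\zeta_l}^1\tr(LP)\,dr$. Thus $\int_{\zeta_l}^1(P-Q)\succeq0$ for all $l$, and Lemma \ref{lem:order} gives $V(P)\le V(Q)$, a contradiction.

Hence $\max\cO_N\le S(Q)+o(1)$. Evaluating at $t=1$ and $h=0$, and letting $\epsilon\to0$, proves the upper bound.

\medskip
\underline{\emph{Lower bound.}} Let $a_N(\tau)$ be the expected log partition function of the perturbed system, without cascade fields. Let $\Xi'$ and $\langle\cdot\rangle'$ refer to the system on $\cZ_{N+1}$ that still has intensities $t_jN$ and strength $s_N$. Then
\begin{equation}\label{eq:inc1}
a_{N+1}-\mE\log\Xi'=\mE\log\Big\langle\exp\sum_{\rm new}u_j(g(Z))\Big\rangle'+O(s_{N+1}^2-s_N^2),
\end{equation}
with ${\rm Poisson}(t_j)$ fresh inputs of type $j$. The error is $o(1)$.

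To compare $\Xi'$ with the $N$-dimensional system, we slice $\cZ_{N+1}$ in a random direction. In the frame model, let $\hat x$ be an independent uniform unit vector and put $v(Z)=\sqrt NZ^T\hat x$. Under $dZ$, the law $\pi_N$ of $v(Z)$ tends to $\gamma$. Given $v(Z)=v$,
\[
Z=N^{-1/2}\hat xv^T+Z^\perp(I-vv^T/N)^{1/2},
\]
where $Z^\perp$ is uniform on the copy of $\cZ_N$ orthogonal to $\hat x$. In the tree model, do the same in each column, with independent directions.

Let $\Xi'(v)$ be the partition function of the slice, with its uniform probability measure. Overlaps on the slice differ from those of $Z^\perp$ by $O(|v|^2/N)$, and self-overlaps agree. Gaussian interpolation between the two systems costs $O(|v|^2/N)$ for each input and $O(s_N^2|v|^2/N)$ for the perturbation. Hence
\[
\mE\log\Xi'(v)\ge a_N-C|v|^2 .
\]
Now $\Xi'\langle e^{u_\eta(v(Z))}\rangle'=\int\Xi'(v)e^{u_\eta(v)}\pi_N(dv)$. The measure $e^{u_\eta}\pi_N$ has mass tending to $(\eta/(1+\eta))^{D/2}$. After normalization, its second moment tends to $D\eta/(1+\eta)$. Jensen's inequality gives
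\begin{equation}\label{eq:inc2}
\mE\log\Xi'-a_N\ge-\mE\log\big\langle e^{u_\eta(v(Z))}\big\rangle'-\frac D2\log\frac{1+\eta}\eta-C\eta-o(1).
\end{equation}

Draw the $\tau_i$ independently and uniformly from $[1,2]$. Since $\operatorname{Var}\log\Xi'=O(N)$, the standard perturbation estimate \cite[Section 3.2]{PanBook} bounds the $\tau$-average of the left side of \eqref{eq:conc} by $O(N^{1/4})$, for each $i$. So there are sets of $\tau$, of probability tending to one, along which $\langle\cdot\rangle'$ satisfies \eqref{eq:conc}.

Along any sequence from these sets, apply Lemma \ref{lem:sync}. Its proof also covers $v(Z)$, which is a fresh $g(Z)$ up to scalar factors tending to one and has bounded fourth moment. By \eqref{eq:SV}, \eqref{eq:inc1} and \eqref{eq:inc2}, along a subsequence,
\[
\liminf(a_{N+1}-a_N)\ge S\Big(\frac P{1+\eta}\Big)+V(P)-C\eta\ge\inf(S+V)-C'\eta .
\]
For all other $\tau$, the same two displays bound $a_{N+1}-a_N$ below by a constant depending on $\eta$. Average over $\tau$, sum over $N$, and let $\eta\to0$.
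\end{proof}

\subsection{Step 2: reduction to scalar paths}

Borell's inequality requires the same correlation in all $D$ coordinates. We now show that only such paths matter.

Encode a regular scalar step path $Q_l=q_lI$ by the function $\zeta(t)=\zeta_l$ on $[q_{l-1},q_l)$. It is nondecreasing and equals $1$ near $t=1$. Then $S(Q)=D\,S_1(\zeta)$, where
\[
\lambda(t)=\int_t^1\zeta(s)\,ds,\qquad\theta(t)=\frac1{\lambda(t)},\qquad S_1(\zeta)=\frac12\int_0^1\Big(\theta(t)-\frac1{1-t}\Big)dt .
\]
The integrand is nonnegative. Let $W$ be standard Brownian motion. For bounded measurable $u$, put $U^u(1,x)=u(x)$. If $\zeta$ is constant on $[t,t')$, put
\[
U^u(t,x)=\zeta(t)^{-1}\log\mE\exp\big(\zeta(t)\,U^u(t',x+W_{t'-t})\big).
\]
Thus $V_u(Q)=U^u(0,0)$.

\begin{lemma}[Scalar formula]\label{lem:scalar}
For a symmetric pair of bounded, uniformly continuous rewards,
\[
\lim_{N\to\infty}\frac{\mE\log\Xi_N}{ND}=\inf_\zeta\Big\{S_1(\zeta)+\frac\alpha2\big(U^{u_+}(0,0)+U^{u_-}(0,0)\big)\Big\}.
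\]
\end{lemma}

\begin{proof}
Both sides are Lipschitz in the supremum norm, so after Gaussian smoothing we may assume $u_\pm\in\cU$. Poissonizing the sample size costs $O(\sqrt N)$. By Lemma \ref{lem:formula}, it remains to show that scalar paths suffice to minimize
\[
\cP_0=S+\tfrac{\alpha D}2(V_{u_+}+V_{u_-}).
\]
Since $V_{u\circ O}(Q)=V_u(OQO^T)$, this functional is invariant under conjugation by $\Gamma$.

Let $\chi_a(x)=\cos(a\cdot x)+\sin(a\cdot x)$ and $F_a(s,Q)=V_{s\chi_a}(Q)$. By \eqref{eq:rpc}, the $s$-derivatives of $F_a$ are averaged cumulants of a bounded variable. They are bounded uniformly over step paths. Hence they exist for all paths and are continuous in $Q$. Moreover,
\begin{equation}\label{eq:laplace}
\partial_s^2F_a(0,Q)=1-e^{-|a|^2}\int_0^1e^{a^TQ(r)a}\,dr .
\end{equation}
Enumerate $\mathbb Q^D\times\mathbb Q$ as $(a_j,b_j)$ and set
\[
\cP_\ell(Q)=\cP_0(Q)+\epsilon_\ell\sum_{j\le\ell}\sum_{O\in\Gamma}F_{a_j}(b_j,OQO^T),
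\]
with $\epsilon_\ell>0$ so small that $|\cP_\ell-\cP_0|\le1/\ell$. This functional is also invariant. Let $Q^\ell$ be an $L^1$ limit point of a minimizing sequence for it.

Replace $b_j$ by a variable $s$ in the single term with index $j$ and $O=I$. By Lemma \ref{lem:formula}, the infimum is a limiting free energy, so it is \emph{convex} in $s$. Let $p$ be a subgradient at $b_j$. Testing the infimum on the minimizing sequence gives
\[
\epsilon_\ell\big(F_{a_j}(s,Q^\ell)-F_{a_j}(b_j,Q^\ell)\big)\ge p\,(s-b_j)\qquad\text{for all }s .
\]
Thus $\epsilon_\ell\,\partial_sF_{a_j}(b_j,Q^\ell)=p$. Conjugates of a minimizing sequence are minimizing, so the same identity holds for $OQ^\ell O^T$, with the same $p$.

Let $Q^*$ be a limit point of $(Q^\ell)$. Then $\partial_sF_a(s,Q^*)=\partial_sF_a(s,OQ^*O^T)$ for all rational $a$ and $s$. By \eqref{eq:laplace} and scaling of $a$, the nondecreasing functions $a^TQ^*(r)a$ and $a^TOQ^*(r)O^Ta$ have the same Laplace transform, hence the same law. They therefore agree almost everywhere. So $Q^*$ commutes with $\Gamma$ and is scalar.

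Finally, $Q^*$ is the limit of a minimizing sequence $(\tilde Q^i)$ for $\cP_0$. Since $S$ is nondecreasing and $V_{u_\pm}$ are Lipschitz,
\[
\cP_0\Big(\frac{Q^*}{1+\eta}\Big)=\lim_i\cP_0\Big(\frac{\tilde Q^i}{1+\eta}\Big)\le\inf\cP_0+C\eta .
\]
Approximate $Q^*/(1+\eta)$ by scalar step paths and let $\eta\to0$.
\end{proof}

\section{Rearrangement based capacity analysis}

\subsection{Step 3: comparison with a half-space}

For bounded functions on Gaussian spaces, write $\psi\succcurlyeq\tilde\psi$ if
\[
\inf_{\gamma(E)=r}\int_E\psi\,d\gamma\ \ge\ \inf_{\gamma(E)=r}\int_E\tilde\psi\,d\gamma\qquad\text{for all }r\in[0,1].
\]
This is the increasing concave order: it holds exactly when $\int\chi(\psi)\,d\gamma\ge\int\chi(\tilde\psi)\,d\gamma$ for all nondecreasing concave $\chi$.

Let $T_\rho\psi(x)=\mE\psi(\rho x+\sqrt{1-\rho^2}\,g)$ for $0\le\rho<1$. Borell's theorem \cite{Borell} states that, for given $\gamma(E)$ and $\gamma(E')$, the integral $\int_ET_\rho\1_{E'}\,d\gamma$ is largest for nested half-spaces. We claim that
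\begin{equation}\label{eq:OU}
\psi\succcurlyeq\tilde\psi,\quad\tilde\psi:\mR\to\mR\text{ nondecreasing}\qquad\Longrightarrow\qquad T_\rho\psi\succcurlyeq T_\rho\tilde\psi .
\end{equation}
Let $\psi^*$ be the nondecreasing rearrangement of $\psi$ on $\mR$. Given $E$, let $L$ be the left half-line of the same measure. Then
\[
\int_ET_\rho\psi\,d\gamma\ \ge\ \int\psi^*\,T_\rho\1_L\,d\gamma\ \ge\ \int\tilde\psi\,T_\rho\1_L\,d\gamma\ =\ \int_LT_\rho\tilde\psi\,d\gamma .
\]
The first inequality is Borell's, applied to $E$ and the sublevel sets of $\psi$. The second holds because $T_\rho\1_L$ is a mixture of indicators of left half-lines, possibly including $\mR$. This proves \eqref{eq:OU}.

\begin{lemma}[Rearrangement along every path]\label{lem:rearr}
Fix $\zeta$, $t<1$, $x\in\mR^D$ and a bounded measurable $u$. Let $\tilde u:\mR\to\mR$ be nondecreasing, with $\tilde u(\sqrt{1-t}\,G)$ distributed as $u(x+W_{1-t})$. Then $U^u(t,x)\ge U^{\tilde u}(t,0)$.
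\end{lemma}

\begin{proof}
Let $t=t_0<\dots<t_L=1$, with $\zeta=p_l$ on $[t_{l-1},t_l)$. By continuity in the exponents we may assume $p_1>0$. Put
\[
\varphi_l(g)=U^u(t_l,x+\sqrt{t_l-t}\,g),\qquad\tilde\varphi_l(g)=U^{\tilde u}(t_l,\sqrt{t_l-t}\,g).
\]
Each $\tilde\varphi_l$ is nondecreasing. Both sequences satisfy $e^{p_l\varphi_{l-1}}=T_{\rho_l}e^{p_l\varphi_l}$, where $\rho_l^2=(t_{l-1}-t)/(t_l-t)$.

We show by backward induction that $e^{p_l\varphi_l}\succcurlyeq e^{p_l\tilde\varphi_l}$. For $l=L$ the two laws agree. Given the relation at $l$, \eqref{eq:OU} yields $e^{p_l\varphi_{l-1}}\succcurlyeq e^{p_l\tilde\varphi_{l-1}}$. Because $\zeta$ is nondecreasing, the map $s\mapsto s^{p_{l-1}/p_l}$ is increasing and concave. It preserves the order, and so gives the relation at $l-1$. The final application of \eqref{eq:OU} compares the constants $\varphi_0$ and $\tilde\varphi_0$.
\end{proof}

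\begin{proof}[Proof of Theorem \ref{thm:free}]
The law of $u_\pm$ has an interval as its support. So $u^*$ is continuous, and being bounded and monotone it is uniformly continuous. Apply Lemma \ref{lem:scalar} to the network and to the perceptron, and use Lemma \ref{lem:rearr} with $t=0$ and $x=0$.

For the maxima, apply this to $\beta u_\pm$. The network's maximal average reward is at least $(\beta m)^{-1}\log\Xi_N$. For the perceptron, the expected difference between these two quantities vanishes as $N\to\infty$ and then $\beta\to\infty$. Indeed, a cap of radius $\epsilon$ has measure at least $(\epsilon/3)^N$. The data matrix has norm $O(\sqrt N)$, so the average reward varies on the cap by an amount that tends to zero with $\epsilon$.
\end{proof}

\subsection{A free energy bound that is uniform in the temperature}

Fix $\delta\in(0,1/4)$. Given $\zeta$, put
\[
q=\inf\{t:\zeta(t)\ge\delta\}<1,\qquad\Theta=\int_0^q\theta(t)\,dt .
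\]
On $[0,q]$ we have $\lambda(t)\le1-q+\delta(q-t)$. Hence $\delta\Theta\ge\log(\delta/(1-q))$, and
\begin{equation}\label{eq:entropy}
2S_1(\zeta)\ge\Theta+\log(1-q)\ge(1-\delta)\Theta-\log(1/\delta).
\end{equation}

\begin{lemma}[Cost of a half-line]\label{lem:half}
Let $u=-\beta\1_{(-\infty,a)}$, with $\beta>0$ and $a\in\mR$. For $t\le q$ and $b\ge0$, let $\xi=\max(b,\,a+\sqrt{q-t}\,G)$. Then
\[
-2U^u(t,0)\le(1+\delta)\Big[\theta(t)\,\mE\xi^2+\mP(\xi>b)\int_t^q\big(\theta(s)-\theta(t)\big)\,ds\Big]+C_\delta,
\]
where $C_\delta$ depends only on $\delta$.
\end{lemma}

\begin{proof}
Put $p=1+1/\delta$. The Cameron--Martin formula and H\"older's inequality give Wang's Harnack inequality \cite{Wang}: for $\psi\ge0$,
\[
\big(\mE\psi(y+W_s)\big)^p\le\mE\psi^p(y'+W_s)\;e^{(1+\delta)(y-y')^2/(2s)} .
\]
Start from $u\ge pu$ and apply this backwards on each interval where $\zeta$ is constant. For all real $y$ and $v$ we obtain
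\begin{equation}\label{eq:harnack}
U^u(q,\,y-\lambda(q)v)\ge p\,U^u(q,y)-\tfrac{1+\delta}2\lambda(q)v^2 .
\end{equation}
Also $\zeta\ge\delta$ on $[q,1)$, so for $y\ge a$,
\[
U^u(q,y)\ge\delta^{-1}\log\mE e^{\delta u(y+W_{1-q})}\ge-\delta^{-1}\log2 .
\]

On $[t,q]$ we use the Bou\'e--Dupuis inequality \cite{BD}, again interval by interval. For every adapted square integrable $v$,
\begin{equation}\label{eq:control}
U^u(t,0)\ge\mE\Big[U^u\Big(q,\,W_q-W_t+\int_t^q\zeta v\,ds\Big)-\frac12\int_t^q\zeta v^2\,ds\Big].
\end{equation}
Realize $\xi$ as $\max(b,\,a-(W_q-W_t))$. Let $M_s=\mE[\xi\mid\mathcal F_s]$, and choose $v_s=\theta(t)M_t+\int_t^s\theta\,dM$. Since $\lambda'=-\zeta$, integration by parts gives
\[
\int_t^q\zeta v\,ds+\lambda(q)v_q=\xi,
\]
\[
\mE\Big[\int_t^q\zeta v^2ds+\lambda(q)v_q^2\Big]=\theta(t)\,\mE\xi^2+\int_t^q\big(\theta(s)-\theta(t)\big)\,d\,\mE M_s^2 .
\]
By the Clark--Ocone formula, $dM_s=-\mP(\xi>b\mid\mathcal F_s)\,dW_s$. Hence $d\,\mE M_s^2\le\mP(\xi>b)\,ds$.

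The endpoint in \eqref{eq:control} is $y-\lambda(q)v_q$, with $y=W_q-W_t+\xi\ge a$. Inserting \eqref{eq:harnack} finishes the proof.
\end{proof}

With $t=b=0$, Lemmas \ref{lem:rearr} and \ref{lem:half} already lead to the constant $1/J(\kappa)$. The strict gain comes from rearranging at time $1/2$ instead. For a set $A$ of positive measure, put
\[
\psi_A(x)=\mP(x+W_{1/2}\notin A),\qquad j=J\circ\Phi^{-1},\qquad e(A)=\tfrac12\,\mE\,j\big(\psi_A(W_{1/2})\big).
\]

\begin{lemma}[Gain from the stability deficit]\label{lem:gain}
If $\gamma(A)=\Phi(-\kappa)$, then $e(A)\le J(\kappa)-\frac25\Delta(A)$. If compact sets $K$ increase to $A$, then $e(K)\to e(A)$.
\end{lemma}

\begin{proof}
Differentiation gives $j''(\Phi(z))=2J(z)/\phi(z)^2$. By Jensen's inequality,
\[
\frac{J(z)}{\phi(z)}=\int_0^\infty s^2e^{zs-s^2/2}\,ds\ge\sqrt{\pi/2}\;e^{z\sqrt{8/\pi}} .
\]
Hence $j''\ge2\pi e^{-4/\pi}>8/5$, and $j(s)-\frac45s^2$ is convex.

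The variable $X=\psi_A(W_{1/2})$ is distributed as $T_{1/\sqrt2}\1_{A^c}$. Its half-space counterpart is $X^*=\Phi(\sqrt2\kappa+G)$. The two have equal means, so \eqref{eq:OU} shows that $X$ is below $X^*$ in convex order. Also
\[
\mE X^{*2}-\mE X^2=\Delta(A),\qquad\mE j(X^*)=\mE(\sqrt2\kappa+G_1+G_2)_+^2=2J(\kappa).
\]
Testing the order on $j(s)-\frac45s^2$ gives the first claim.

The second follows by dominated convergence. Indeed, $j(s)\le C(1-\log(1-s))$, and $-\log(1-\psi_K(x))\le C_K(1+|x|^2)$ once $\gamma(K)>0$.
\end{proof}

\begin{lemma}[Uniform lower bound]\label{lem:uniform}
Under the assumptions of Theorem \ref{thm:cap}, there are compact sets $K_\pm\subset A_\pm$ and a constant $C$ with the following property. For all $\beta>0$ and all $\zeta$, the rewards $u_\pm=-\beta\1_{K_\pm^c}$ satisfy
\[
S_1(\zeta)+\frac\alpha2\big(U^{u_+}(0,0)+U^{u_-}(0,0)\big)\ge-C .
\]
\end{lemma}

\begin{proof}
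Choose $K_\pm$ with $\gamma(K_\pm)\ge\Phi(-\kappa-\delta)$ and $e(K_\pm)\le e(A_\pm)+\delta$. Write $J=J(\kappa)$ and
\[
\mathcal C=-U^{u_+}(0,0)-U^{u_-}(0,0).
\]
We must bound $2S_1-\alpha\mathcal C$ from below. In this proof, $o(1)$ tends to zero with $\delta$. Both $o(1)$ and the constants $C_\delta$ are uniform in $\beta$ and $\zeta$.

By Lemma \ref{lem:rearr} and monotonicity in the reward, $\mathcal C$ is at most the bound in Lemma \ref{lem:half} with $t=0$ and $a=\kappa+\delta$. If $q\le1-\delta$, then $\theta\le\delta^{-2}$ on $[0,q]$. So $\mathcal C\le C_\delta$, and we are done because $S_1\ge0$.

Assume now that $q>1-\delta$. The function $\theta$ is nondecreasing, and we measure its distance from a constant by
\[
\omega=\frac1\Theta\int_0^q\big(\theta(s)-\theta(0)\big)\,ds\in[0,1],\qquad\text{so that}\qquad\theta(0)=\frac{(1-\omega)\Theta}q .
\]

\emph{First estimate.} Take $b=\omega/6$ in the bound just described. Then $\mE\xi^2\le J+b^2+o(1)$ and $\mP(\xi>b)\le\Phi(\kappa-b)+o(1)$. Convexity of $J(\cdot)$ gives $J\ge\frac12+2\kappa\phi(0)$, so
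\[
\Phi(\kappa-b)\le\Phi(-b)+\kappa\phi(0)\le\tfrac12-\tfrac b3+\kappa\phi(0)\le J-\tfrac b3 .
\]
Therefore
\begin{equation}\label{eq:first}
\mathcal C\le\Big[(1-\omega)(J+b^2)+\omega\big(J-\tfrac b3\big)+o(1)\Big]\Theta+C_\delta\le\Big[J-\frac{\omega^2}{36}+o(1)\Big]\Theta+C_\delta .
\end{equation}

\emph{Second estimate.} Jensen's inequality gives $U^{u_\pm}(0,0)\ge\mE\,U^{u_\pm}(\frac12,W_{1/2})$. At $(\frac12,x)$, Lemma \ref{lem:rearr} replaces $K_\pm$ by the half-line with endpoint $a=\Phi^{-1}(\psi_{K_\pm}(x))/\sqrt2$. Apply Lemma \ref{lem:half} with $b=0$. Since $q-\frac12\le\frac12$, we have $\mE\xi^2\le\frac12j(\psi_{K_\pm}(x))$. Averaging over $x$ and the two labels, Lemma \ref{lem:gain} gives
\[
\mathcal C\le(1+\delta)\Big[\theta(\tfrac12)\big(J-\tfrac25\Delta+\delta\big)+\int_{1/2}^q\big(\theta(s)-\theta(\tfrac12)\big)\,ds\Big]+C_\delta .
\]
By the definition of $\omega$,
\[
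(q-\tfrac12)\big(\theta(\tfrac12)-\theta(0)\big)+\int_{1/2}^q\big(\theta(s)-\theta(\tfrac12)\big)\,ds\le\omega\Theta .
\]
Since $2J\ge1$, it follows that
\begin{equation}\label{eq:second}
\mathcal C\le\Big[(1-\omega)\big(J-\tfrac25\Delta\big)+2J\omega+o(1)\Big]\Theta+C_\delta .
\end{equation}

\emph{Combination.} The Hermite expansion gives $\gamma(A)^2\le\Stab(A)\le\gamma(A)^2+\frac18$ for every set $A$, so $\Delta\le\frac18$.

If $\omega\ge\Delta/(4J)$, the bracket in \eqref{eq:first} is at most $J_*+o(1)$. Otherwise $\omega\le\frac1{16}$, and the bracket in \eqref{eq:second} is at most
\[
J-\tfrac38\Delta+\tfrac14\Delta+o(1)\le J_*+o(1).
\]
Together with \eqref{eq:entropy}, this gives
\[
2S_1-\alpha\mathcal C\ge\big(1-\alpha J_*-o(1)\big)\Theta-C_\delta .
\]
Since $\alpha J_*<1$, we can fix $\delta$ so that the coefficient of $\Theta$ is positive.
\end{proof}

\subsection{Step 4: exact memorization}

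\begin{proof}[Proof of Theorem \ref{thm:cap}]
Take $K_\pm$ from Lemma \ref{lem:uniform} and enlarge them by $\Gamma$ to a symmetric pair. Choose compact sets $K'_\pm\subset A_\pm$ and a symmetric pair of smooth functions with $\1_{K_\pm}\le\chi_\pm\le\1_{K'_\pm}$. Let $u_\pm=-\beta(1-\chi_\pm)$. By Lemmas \ref{lem:scalar} and \ref{lem:uniform}, $\mE\log\Xi_N\ge-CN$ for large $N$, with $C$ independent of $\beta$.

\emph{Approximate solutions.} Relative entropy is nonnegative, so $\log\Xi_N\le\langle\sum_\mu u_{y_\mu}(g_\mu)\rangle$. Hence
\[
\mE\big\langle\#\{\mu:g_\mu\notin K'_{y_\mu}\}\big\rangle\le CN/\beta .
\]
Let $K'_\pm$ lie in the ball of radius $L$, and put $\psi(g)=|g|^2\1\{|g|>L\}$. Wherever $\psi\ne0$, the reward takes its minimum value $-\beta$. So removing input $\mu$ from the Gibbs measure can only increase $\langle\psi(g_\mu)\rangle$, and $\mE\langle\psi(g_\mu)\rangle\le\int\psi\,d\gamma$. Therefore
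\[
\mE\min_Z\sum_\mu\dist\big(g_\mu(Z),K'_{y_\mu}\big)^2\le\frac{4CL^2N}\beta+4m\int\psi\,d\gamma .
\]
The left side depends on neither $L$ nor $\beta$. Taking $L$ and then $\beta$ large shows that it is $o(N)$. So, with probability tending to one, there are $Z$ and points $p_\mu\in K'_{y_\mu}$ with
\[
\sum_\mu|g_\mu(Z)-p_\mu|^2=o(N).
\]

\emph{Repair.} We turn this small mean square error into a small uniform error, as in Kashin's representation \cite{LV}. Let $X$ be an $m\times N$ standard Gaussian matrix. Consider the unit vectors $v\in\mR^m$ with $\|v\|_1\le c\sqrt N$. For every $s>0$, their Gaussian width is at most
\[
sc\sqrt N+\big(m\,\mE(|G|-s)_+^2\big)^{1/2}.
\]
This is below $\sqrt N/4$ for large $s$ and small $c\le1/2$. Gordon's inequality \cite{Gordon} bounds $\mE\min_v\|X^Tv\|_2$ below by $\sqrt{N-1}$ minus the width. By Gaussian concentration, with probability tending to one,
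\[
\|X^Tv\|_2+\|v\|_1\ge c\sqrt N\,\|v\|_2\qquad\text{for all }v\in\mR^m .
\]
The left side is the support function of $\{Xz+b':\|z\|_2\le1,\ \|b'\|_\infty\le1\}$. Hence for every $b\in\mR^m$ there is $z$ such that $\|z\|_2$ and $\|Xz-b\|_\infty$ are both at most $\|b\|_2/(c\sqrt N)$.

Apply this to each column of $Z$, with its data matrix, taking for $b$ the corresponding coordinate of the errors $p_\mu-g_\mu(Z)$. We obtain a matrix $\tilde Z$ with $\|\tilde Z-Z\|=o(1)$ and $\max_\mu|g_\mu(\tilde Z)-p_\mu|=o(1)$.

There is $M=I+o(1)$ in $\cS$ with $\tilde ZM\in\cZ_N$. The $p_\mu$ are bounded, so
\[
g_\mu(\tilde ZM)=Mg_\mu(\tilde Z)=p_\mu+o(1)\qquad\text{uniformly in }\mu .
\]
The sets $K'_\pm$ are compact and $A_\pm$ are open. So $g_\mu(\tilde ZM)\in A_{y_\mu}$ for all $\mu$ once $N$ is large.
\end{proof}

\section{Specialization to particular activations}

\subsection{Treelike networks}

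Put $F(g)=\sum_jw_jf(g_j)$, and let $A_\pm$ be the interior of $\{\pm F>0\}$. Since $F$ is continuous outside finitely many hyperplanes, passing to the interior loses no measure.

\begin{theorem}[TCM capacity]\label{thm:tcm}
Let $d\ge2$.
\begin{enumerate}
\item[(i)] If the tie probability is $1-2\Phi(-\kappa)$, then $c(d;f)\ge1/J(\kappa)$. Every tie-free TCM has $c(d;f)\ge2+\Delta^2/36\ge2$.
\item[(ii)] Let $f$ be continuous and the TCM tie-free. Then $c(d;f)=2$ if and only if $f$ is affine, or $d=2$ and $f$ is strictly monotone.
\item[(iii)] If $f\in L^2(\gamma)$ is not almost everywhere affine, then $\liminf_{d\to\infty}c(d;f)>2$.
\end{enumerate}
In particular, every continuous, strictly monotone, non-affine $f$ satisfies
\[
c(2;f)=2<c(d;f)\qquad\text{for all even }d\ge4 .
\]
\end{theorem}

\begin{proof}
Use the tree model with $D=d$ and $N=n/d$. For even $d$, let $\Gamma$ consist of the permutations that preserve or exchange the two halves. For odd $d$, take all permutations. The pair $A_\pm$ is symmetric. Its members have equal measure, because they are exchanged by swapping the halves or by $g\mapsto-g$. Theorem \ref{thm:cap} gives (i).

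In the cases listed in (ii), $F(g)$ has the sign of $w\cdot g$ everywhere, or the opposite sign everywhere. Memorization then implies linear separability, so $c\le2$ by \cite{Cover}.

Conversely, $c=2$ forces $\Delta=0$. Then $A_\pm$ are complementary half-spaces through the origin, up to null sets. By symmetry their normal is parallel to $w$. By continuity, $F$ vanishes on $w^\perp$ and has a constant weak sign on each side. For $d=2$ this makes $f$ monotone, and strictly so because there are no ties.

For $d\ge3$, take two coordinates with the same output weight. On $w^\perp$ they can take any values $a,b$, and replacing both by their mean stays in $w^\perp$. So $f(a)+f(b)=2f(\frac{a+b}2)$, and $f$ is affine.

For (iii), let $\rho$ be the correlation of $f(G)$ and $f(G')$, where $G,G'$ are standard normals with correlation $1/2$. The Hermite expansion gives $\rho<1/2$. By the central limit theorem, $\kappa\to0$ and
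\[
\Delta\to\frac{\arcsin(1/2)-\arcsin\rho}{2\pi}>0 .
\]
Now apply Theorem \ref{thm:cap}.
\end{proof}

For the sign activation with odd $d\ge3$, the majority region is not a half-space, so $c>2$. For ReLU the tie probability is $2^{-d}$. Part (i) gives $c\ge2-O(2^{-d})$, and part (iii) gives $c>2$ for large $d$.

\subsection{Fully connected networks}

\begin{theorem}[FCM capacity]\label{thm:fcm}
Let $\epsilon_0=1/(36\cdot48^2)$. Let $f$ be non-affine, and either real analytic or of the form $ax+b|x|$, which includes ReLU. The following bounds hold with unit norm hidden weights.
\begin{enumerate}
\item[(i)] If $f$ and $d$ are even, then $c_{\rm fc}(d;f)\ge(2+\epsilon_0)\,d$.
\item[(ii)] If $d\ge3$, $w=\1$, and a suitable constant is subtracted from the sum in \eqref{eq:mem}, then $c_{\rm fc}(d;f)\ge(2+\epsilon_0)(d-1)$. For odd $f$ the constant is zero and the signs of the $w_j$ are irrelevant. The bound also holds for the sign activation with odd $d$.
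\item[(iii)] If $d\ge6$ is even and $w=(-\1,\1)$, then $c_{\rm fc}(d;f)\ge(2+\epsilon_0)(d-2)$ without a threshold.
\end{enumerate}
\end{theorem}

\begin{proof}
Use the frame model with $N=n$. Give neuron $j$ the weight vector $Zv_j$, for fixed unit vectors $v_j\in\mR^D$. The output is then a function $F(g(Z))$, and we let $A_\pm$ be the interior of $\{\pm F>0\}$.

For $\ell\ge3$, let $v_1,\dots,v_\ell\in\mR^{\ell-1}$ be the vertices of a centered regular simplex, and put $\Sigma_\ell(g)=\sum_jf(v_j\cdot g)$. We check that $\Sigma_\ell$ has no atoms under $\gamma$. The vector $(v_j\cdot g)_j$ ranges over the hyperplane $\1^\perp$. By the midpoint argument above, $\Sigma_\ell$ is not constant. For analytic $f$, its level sets are therefore null. For $f=ax+b|x|$, it is a nonzero multiple of a norm.

The three cases use the following choices.
\begin{enumerate}
\item[(i)] Take $D=d$ and the coordinate vectors. Let $\Gamma$ consist of the signed permutations that preserve or exchange the two halves. Here $f(G)$ has no atoms, so $F$ has none.
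\item[(ii)] Take $D=d-1$, and let $F$ be $\Sigma_d$ minus its median. Let $\Gamma$ be the symmetry group of the simplex. For odd $f$ the median is zero, and a sign $w_j$ can be absorbed into the hidden weight. For the sign activation with odd $d$, take $F=\Sigma_d$, which is odd and almost surely nonzero.
\item[(iii)] Take $D=d-2$ and $F(g,g')=\Sigma_{d/2}(g')-\Sigma_{d/2}(g)$. Let $\Gamma$ be generated by the two simplex groups and the exchange of $g$ and $g'$.
\end{enumerate}

In each case $\Gamma$ acts irreducibly, the pair $A_\pm$ is symmetric, and $\gamma(A_\pm)=1/2$. The subgroup that preserves both regions fixes no nonzero vector. So $\1_{A_\pm}$ has no Hermite component of degree one, and $\Stab(A_\pm)\le\frac14+\frac1{16}$. A half-space of measure $1/2$ has stability $1/3$. Hence $\Delta\ge1/48$, and Theorem \ref{thm:cap} applies.
\end{proof}

The bound $2d$ cannot hold for all activations and widths. For $d=2$ and strictly monotone $f$, the zero-threshold FCM is a perceptron on $\mR^n$, so $c_{\rm fc}\le2$.

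\section{Conclusion}

The linear activation, the one case solved exactly in \cite{Sto}, is extremal. Every tie-free treelike network stores at least as many random labels per weight, and a continuous one stores strictly more unless it computes a linear threshold function. Theorem \ref{thm:cap} uses only the measure, symmetry and noise stability of the decision regions. It therefore also covers parity machines, and deeper trees with fixed symmetric upper layers and balanced output.

Three questions remain. First, our explicit gain over $2$ is small, and far below the replica predictions. Second, the proof gives no training algorithm. Third, we have shown that two neurons are the worst even width for continuous, strictly monotone, non-affine activations. We have not decided whether they are the best width for the quadratic activation, as the upper bounds of \cite{Sto} suggest.

\end{document}
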